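\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tx}{\mathcal{T}_{\mathbf{x}}}
\newcommand{\Txl}{\mathcal{T}_{\mathbf{x}\lambda}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\Sr}{\mathcal{S}_{\rho}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\GL}{\mathcal{G}_{\lambda}}
\newcommand{\RL}{\mathcal{R}_{\lambda}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\F}{\mathbf{F}}
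\newcommand{\one}{\mathbf{1}}
\newcommand{\wz}{\omega_{\lambda}^{\mathbf{z}}}
\newcommand{\fz}{f_{\lambda}^{\mathbf{z}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Characterization of Rate-optimal Sketches for Least-Squares Regression over Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares regression over a Hilbert space by spectral algorithms restricted to a sketched subspace. The optimal rates of Lin and Cevher for these algorithms assume a random sketch matrix with a Johnson--Lindenstrauss property. We show that the randomness of the sample makes this assumption unnecessary. For regularity $\zeta\le1$, we sharpen their general error bound by replacing its projection term with a best approximation error, and we estimate this error for a fixed sketch matrix. This gives a necessary and sufficient condition, with no logarithmic gap, for a sketch of the minimal dimension to retain the optimal rate. The condition involves only the leverage scores of the sketch and its action on the all-ones vector. For smoother targets we obtain a deterministic sufficient condition with an optimal sketch dimension. As a consequence, for $\zeta\le1$, summing consecutive groups of inputs is optimal among data-independent sketches in both the dimension and the number of nonzero entries.
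\end{abstract}

\section{Introduction}

Let $H$ be a separable Hilbert space, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from an unknown distribution $\rho$ on $H\times\R$. The goal is to use $\mathbf z$ to approximately solve
\begin{equation}\label{eq:risk}
\inf_{\omega\in H}\int_{H\times\R}(\la\omega,x\ra-y)^2\,d\rho(x,y).
\end{equation}
Kernel regression is the special case in which $x$ is the feature vector of a data point.

Under a source condition of order $\zeta$ and a capacity condition of order $\gamma$, with $2\zeta+\gamma>1$, spectral algorithms converge in $L^2$ at the rate $n^{-\zeta/(2\zeta+\gamma)}$ \citep{CDV07,LRRC20}. To reduce their cost, one restricts them to a subspace
\begin{equation}\label{eq:S}
S=\operatorname{span}\Big\{\sum_{i=1}^nG_{ji}x_i:\ 1\le j\le m\Big\},
\end{equation}
where $\G\in\R^{m\times n}$ is a sketch matrix and $m\le n$. Plain Nystr\"om subsampling is the case $\G=[I_m,0]$.

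Such algorithms were analyzed for fixed designs by \citet{Bach13}, \citet{AM15} and \citet{YPW17}. Nystr\"om methods were analyzed for random designs by \citet{RCR15} and \citet{MPS19}. Our starting point is the work of \citet{LC18,LC20}. Their main theorem bounds the error for a general subspace in terms of a projection error $\Delta$. They deduce optimal rates for random matrices satisfying
\begin{equation}\label{eq:JL}
\Pb\big(\big|\|\G v\|^2-\|v\|^2\big|>t\|v\|^2\big)\le2e^{-m't^2},\qquad m'=\frac{m}{c_0\log^\beta n},
\end{equation}
for all $v\in\R^n$ and $t\in(0,1)$. For $\zeta\le1$ their sketch dimension is $n^{\gamma/(2\zeta+\gamma)}\log^\beta n$, with $\beta=4$ for randomized orthogonal systems. Recently, \citet{WW26} enlarged the range of $\zeta$ under an embedding condition, again for sketches satisfying \eqref{eq:JL}. Particular sparse random sketches were studied by \citet{CY21} and \citet{ELA23}, and there are now sparse and fast random subspace embeddings of optimal dimension \citep{CDDR24,Hei26,Yang26}.

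These results concern particular classes of random matrices. They do not say whether a given matrix retains the optimal rate, or which of its properties are necessary. We address these questions under the statistical assumptions of \citet{LC18}.

We first improve their main theorem for $\zeta\le1$ (Theorem~\ref{thm:proj}). Their projection term, which is at least $\lambda^{\zeta-1}\Delta$ for a regularization parameter $\lambda$, is replaced by a best approximation error. This error is at most of order $\lambda^\zeta+\Delta^\zeta$. We then bound it, and $\Delta$ itself, for deterministic sketches (Theorem~\ref{thm:sketch}), which gives optimal rates for smoother targets as well. Matching lower bounds lead to our main result, Theorem~\ref{thm:iff}. Let $\zeta\le1$, and let $\G$ have $m\asymp n^{\gamma/(2\zeta+\gamma)}$ orthonormal rows, which is the smallest possible order. If $g_1,\dots,g_n$ are its columns, then $\G$ retains the optimal rate \emph{if and only if}
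\[
\sum_{i=1}^n\min\big(\|g_i\|^2,\ m^{1-1/\gamma}\big)\gtrsim m
\qquad\text{and}\qquad
\Big\|\sum_{i=1}^ng_i\Big\|^2\gtrsim m.
\]
To our knowledge, this is the first characterization of rate-optimal sketches.

Several ideas in the proofs come from earlier work. The error decomposition follows \citet{RCR15} and \citet{LC18}, and is used in the manner of C\'ea's lemma for Galerkin methods. Leave-one-out resolvent identities are classical in random matrix theory, and \citet{MR22} used them to avoid logarithms in ridge regression. Expected determinants are a familiar tool in sketching \citep{DLM20}. Our bound on $\Delta$ applies the universality theorem of \citet{BvH24}, which \citet{CDDR24} used for sparse embeddings. The main new ingredient is Proposition~\ref{pro:fixed}, a logarithm-free estimate for sketched vectors that are dependent and not centered, with no lower bound on small-ball probabilities.

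Section~\ref{sec:alg} introduces the algorithms, Section~\ref{sec:res} states the results, and Section~\ref{sec:proof} proves them. The longer probabilistic arguments are in the appendix.

\section{Learning with Projected-regularized Algorithms}\label{sec:alg}

This section fixes the notation and recalls the algorithms.

\subsection{Notations and Auxiliary Operators}

Let $\rho_X$ be the law of $x$. We assume that $\|x\|\le\kappa$ almost surely, with $\kappa\ge1$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Other Hilbert space norms and operator norms carry no subscript. We write $(g\otimes x)v=\la x,v\ra g$ and $\one=(1,\dots,1)^\top\in\R^n$. For an operator $A$ and $\lambda>0$, we put $A_\lambda=A+\lambda I$.

Define $\Sr:H\to L^2_{\rho_X}$ by $\Sr\omega=\la\omega,\cdot\ra$, and let
\[
\T=\Sr^*\Sr=\E[x\otimes x],\qquad\LK=\Sr\Sr^*,\qquad
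\Tx=\frac1n\sum_{i=1}^nx_i\otimes x_i,\qquad\bar z=\frac1n\sum_{i=1}^ny_ix_i.
\]
The effective dimension is $\N(\lambda)=\tr(\T\T_\lambda^{-1})$. Let $f_\rho(x)=\E[y\mid x]$, and let $f_H$ be its projection onto the closure of the range of $\Sr$. Then $\Sr^*f_H=\Sr^*f_\rho$, and the excess risk of $\omega$ in \eqref{eq:risk} is $\|\Sr\omega-f_H\|_\rho^2$.

\subsection{Projected-regularized Algorithms}

A filter of qualification $\tau\ge1$ is a family of functions $\GL$ such that, for some constant $E$ and all $u\in[0,\kappa^2]$,
\begin{equation}\label{eq:filter}
|\GL(u)|(u+\lambda)\le E,\qquad
|\RL(u)|\le E\Big(\frac{\lambda}{u+\lambda}\Big)^{\tau},\qquad\text{where }\RL(u)=1-u\GL(u).
\end{equation}
Examples are spectral cut-off and iterated ridge regression, $\GL(u)=\sum_{j=1}^\tau\lambda^{j-1}(\lambda+u)^{-j}$.

\begin{alg}
Let $P$ be the orthogonal projection onto a closed subspace $S\subseteq H$, and let $\lambda\in[1/n,1]$. The estimator is $\fz=\Sr\wz$, where $\wz=P\,\GL(P\Tx P)P\bar z$.
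\end{alg}

We measure its error by $\|\LK^{-a}(\fz-f_H)\|_\rho$, always with $0\le a\le\frac12\wedge\zeta$. The case $a=0$ gives the excess risk, and $a=1/2$ corresponds to the norm of $H$.

\section{Convergence Results}\label{sec:res}

We state the assumptions, then a bound for general subspaces, and then the results for sketches.

\subsection{Assumptions}

The following three assumptions are those of \citet{LC18}.

\begin{as}\label{as:1}
For some $M,Q>0$ and all integers $l\ge2$, $\E[|y|^l\mid x]\le\frac12l!M^{l-2}Q^2$ almost surely.
\end{as}

\begin{as}\label{as:2}
For some $B,\zeta\ge0$ and $R>0$, we have $\E[(f_H(x)-f_\rho(x))^2x\otimes x]\preceq B^2\T$, and $f_H=\LK^\zeta g_0$ with $\|g_0\|_\rho\le R$.
\end{as}

\begin{as}\label{as:3}
For some $\gamma\in[0,1]$ and $c_\gamma>0$, $\N(\lambda)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.
\end{as}

Let $\mathcal P$ be the class of distributions satisfying these assumptions with given constants. We write $\lesssim$ for an inequality up to a factor depending only on these constants, on $\kappa$ and $E$, and on the parameter $\alpha$ of Definition~\ref{def:spread}. For $2\zeta+\gamma>1$, ``optimal rate'' means the rate $n^{-(\zeta-a)/(2\zeta+\gamma)}$ of the unprojected algorithm. See \citet{CDV07} and \citet{BM18} for minimax lower bounds when $\zeta\ge1/2$.

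\subsection{Results for Projected-regularized Algorithms}

Let $\omega_\lambda=\T_\lambda^{-1}\Sr^*f_H$ be the population ridge solution. We use two measures of the quality of $S$:
\[
\A_\lambda(S)=\inf_{v\in S}\|\T_\lambda^{1/2}(v-\omega_\lambda)\|,\qquad\Delta(S)=\|(I-P)\T^{1/2}\|^2.
\]

\begin{thm}\label{thm:proj}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $\zeta\le1$, $\delta\in(0,1)$ and $t_\lambda=1+\log(3\lambda^{-\gamma}/\delta)/(n\lambda)$. With probability at least $1-\delta$, simultaneously for all closed subspaces $S$,
\[
\|\LK^{-a}(\fz-f_H)\|_\rho\lesssim\lambda^{-a}t_\lambda^{1-a}\Big[\Big(\lambda^\zeta+\frac1{\sqrt{n\lambda^\gamma}}\Big)\log\frac3\delta+\A_\lambda(S)\Big].
\]
Moreover, $\A_\lambda(S)\le3R\,(\lambda\vee\Delta(S))^\zeta$.
\end{thm}

Part 1 of Theorem 1 of \citet{LC18} has $\lambda^{\zeta-1}(\Delta+\Delta^{1-a}\lambda^a)$ in place of $\A_\lambda(S)$. It follows from Theorem~\ref{thm:proj}, because $t_\lambda\lesssim[1\vee(\theta^{-1}\wedge\log n^\gamma)]\log(3/\delta)$ for $\lambda=n^{\theta-1}$. When $\Delta>\lambda$, we gain a factor $(\Delta/\lambda)^{1-\zeta}$. More important for what follows, $\A_\lambda(S)$ involves only one vector, while $\Delta(S)$ involves all directions at once.

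For $\zeta>1$ we use part 2 of their theorem. It states that for iterated ridge regression with $\tau\ge\zeta$ and $\lambda\ge n^{-1/2}$, with probability at least $1-\delta$,
\begin{equation}\label{eq:LC}
\|\LK^{-a}(\fz-f_H)\|_\rho\lesssim\lambda^{-a}\Big(\lambda^\zeta+\frac1{\sqrt{n\lambda^\gamma}}+\Delta+\lambda\Delta^{(\zeta-1)\wedge1}+\Delta^{1-a}\lambda^a\Big)\log^2\frac3\delta.
\end{equation}
Here $S$ may depend on the sample, and the constant may also depend on $\tau$ and $\|\T\|$.

\subsection{Results for Sketched-regularized Algorithms}

From now on $\gamma>0$, and $S$ is given by \eqref{eq:S} for a deterministic matrix $\G$. A random matrix independent of the sample is covered by conditioning. Since $S$ depends only on the row space of $\G$, we are free to renormalize the rows.

\begin{defn}\label{def:spread}
Let $r,s>0$ and $\alpha\in(0,1]$. The matrix $\G$ is \emph{$(r,s,\alpha)$-spread} if, for some $\mathbf D\in\R^{m\times m}$, the matrix $\F=\mathbf D\G$ and its columns $g_1,\dots,g_n$ satisfy
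\[
\|\F\|\le1,\qquad\sum_{i=1}^n\|g_i\|^2=r,\qquad
\sum_{i:\,\|g_i\|^2\le r/s}\|g_i\|^2\ge\alpha r,\qquad\|\F\one\|^2\ge\alpha r.
\]
It is \emph{uniformly} spread if, in addition, $\|g_i\|^2\le r/s$ for every $i$.
\end{defn}

Thus $r$ is an effective number of rows and $s$ is an effective number of columns. The following matrices are uniformly spread. In the first three cases, $\F$ is obtained by scaling the rows to unit length.

\begin{itemize}
\item {\bf Group sums.} If the rows are the indicators of $m$ disjoint sets of size $b$, the parameters are $(m,mb,1)$. Plain Nystr\"om subsampling is the case $b=1$.
\item {\bf Orthogonal systems.} Take $m$ distinct rows of an orthogonal matrix with entries bounded by $\sqrt{2/n}$, such as a Hadamard or cosine matrix. If one of these rows is constant, the parameters are $(m,n/2,1)$. With arbitrary rows and independent random column signs, they are $(m,n/2,1/2)$ with probability at least $1-2e^{-cm}$, by the Hanson--Wright inequality. Here $c>0$ is absolute.
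\item {\bf CountSketch.} Each column has a single random sign in a uniformly chosen row. If $n\ge8m\log(m/\delta)$, Chernoff's bound shows that every row has at least $n/(2m)$ nonzero entries with probability at least $1-\delta$. As above, the parameters are $(m,n/2,1/2)$ with probability at least $1-\delta-2e^{-cm}$.
\item {\bf Any matrix satisfying \eqref{eq:JL}.} If $m'\ge C\log(3n/\delta)$, then with probability at least $1-\delta$ the parameters are $(r,n/6,1/6)$, with $r\gtrsim n\wedge(m'/\log(3/\delta))$. This is Lemma~\ref{lem:JL} below.
\end{itemize}

\begin{thm}\label{thm:sketch}
Under Assumptions~\ref{as:2} and~\ref{as:3}, let $\G$ be $(r,s,\alpha)$-spread. Each of the following holds with probability at least $1-\delta$.\\
1) If $\zeta\le1$, then
\[
\A_\lambda(S)\lesssim\delta^{-2}\big(\lambda+r^{-1/\gamma}+s^{-1}\big)^\zeta.
\]
2) If $\G$ is uniformly spread and $r\ge C\log(3n/\delta)$, with $C$ a large absolute constant, then
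\[
\Delta(S)\lesssim r^{-1/\gamma}+s^{-1}\log^4(3n/\delta).
\]
\end{thm}

Choosing $\lambda$ as for the unprojected algorithm gives the following rates.

\begin{corollary}\label{cor:rates}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $\lambda=n^{-1/(1\vee(2\zeta+\gamma))}$ and let $\G$ be $(r,s,\alpha)$-spread. Fix $c>0$, on which the implied constants may depend. Each of the following holds with probability at least $1-\delta$.\\
1) If $\zeta\le1$, $r\ge c\lambda^{-\gamma}$ and $s\ge c\lambda^{-1}$, then
\[
\|\LK^{-a}(\fz-f_H)\|_\rho\lesssim\delta^{-2}\log\frac3\delta\cdot
\begin{cases}
n^{-(\zeta-a)}(1+\log n)^{1-a},&2\zeta+\gamma\le1,\\
n^{-\frac{\zeta-a}{2\zeta+\gamma}},&2\zeta+\gamma>1.
\end{cases}
\]
2) Let $2\zeta+\gamma>1$. If $\zeta\le1$, put $\eta_*=\lambda$. If $\zeta>1$, put $\eta_*=\lambda^{(\zeta-a)/(1-a)}$, and take the filter and constants as in \eqref{eq:LC}. If $\G$ is uniformly spread, $r\ge c\eta_*^{-\gamma}\vee C\log(3n/\delta)$ and $s\ge c\eta_*^{-1}\log^4(3n/\delta)$, then
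\[
\|\LK^{-a}(\fz-f_H)\|_\rho\lesssim n^{-\frac{\zeta-a}{2\zeta+\gamma}}\log^2\frac3\delta.
\]
\end{corollary}

\begin{rem}
1) In part 2, $\eta_*^{-1}$ is polynomially smaller than $n$, so $s\asymp n$ is enough. For $\gamma>0$, fixed $\delta$ and large $n$, the corollary therefore contains Corollary 4 of \citet{LC18}. It removes the factor $\log^4n$ from the dimension of randomized orthogonal systems. When $2\zeta+\gamma\le1$, it also saves one factor $\log n$ in both the dimension and the rate.\\
2) The random design matters. To embed an arbitrary fixed $d$-dimensional subspace, CountSketch needs order $d^2$ rows \citep{NN13}, and the subsampled randomized Hadamard transform needs order $d\log d$ rows \citep{Tropp11}.
\end{rem}

We turn to necessary conditions. Replace $\G\ne0$ by a matrix with the same row space and with orthonormal rows, so that $m$ is its rank. Let $h_i$ be the squared norm of its $i$-th column, and define
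\[
\alpha_1=\sum_{i=1}^n\min\Big(\frac{h_i}m,\ m^{-1/\gamma}\Big),\qquad
\alpha_2=\frac{\|\G\one\|^2}m,\qquad\alpha(\G)=\alpha_1\wedge\alpha_2\in[0,1].
\]
These numbers depend only on the row space.

\begin{thm}\label{thm:lower}
Let $\dim H=\infty$ and $2\zeta+\gamma\ge1$. Let $\G$ have rank $m\ge1$ and $n_0$ nonzero columns. There is $\rho\in\mathcal P$ such that, with probability at least $1/2$,
\[
\inf_{v\in S}\|\LK^{-a}(\Sr v-f_H)\|_\rho\gtrsim
\max\bigg\{m^{-\frac{(\zeta\wedge1)-a}\gamma},\ \ n_0^{-(\zeta-a)},\ \ \Big(1\wedge\frac{m^{-1/\gamma}}{\sqrt{\alpha(\G)}}\Big)^{\zeta-a}\bigg\}.
\]
\end{thm}

For $a<\zeta$, the first term shows that the dimension $\eta_*^{-\gamma}$ in Corollary~\ref{cor:rates} cannot be reduced. The last term gives the converse in our main result.

\begin{thm}\label{thm:iff}
Let $\dim H=\infty$, $a<\zeta\le1$, $2\zeta+\gamma>1$ and $\lambda=n^{-1/(2\zeta+\gamma)}$. Let $\G_n$ be matrices with $n$ columns and rank $m_n\asymp n^{\gamma/(2\zeta+\gamma)}$. Then
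\begin{equation}\label{eq:opt}
\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{\rho\in\mathcal P}\Pb\Big(\|\LK^{-a}(\fz-f_H)\|_\rho>t\,n^{-\frac{\zeta-a}{2\zeta+\gamma}}\Big)=0
\end{equation}
holds if and only if $\liminf_n\alpha(\G_n)>0$. If this condition fails, then \eqref{eq:opt} fails for every estimator with values in $\Sr S$.
\end{thm}

For example, $m_n$ rows of a Walsh--Hadamard matrix give the optimal rate if and only if the constant row is among them for all large $n$. Plain Nystr\"om subsampling has $\alpha(\G)=m^{1-1/\gamma}$, so at this dimension it is optimal only for $\gamma=1$.

\subsection{Results for Nystr\"om Regularized Algorithms and Group Sums}

The first example above gives an explicit optimal sketch.

\begin{corollary}\label{cor:group}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $\zeta\le1$, $2\zeta+\gamma>1$ and $\lambda=n^{-1/(2\zeta+\gamma)}$. Put $m=\lfloor\lambda^{-\gamma}\rfloor$, $b=\lfloor\lambda^{\gamma-1}\rfloor$ and
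\[
S=\operatorname{span}\{x_{(j-1)b+1}+\dots+x_{jb}:\ 1\le j\le m\}.
\]
With probability at least $1-\delta$,
\[
\|\LK^{-a}(\fz-f_H)\|_\rho\lesssim n^{-\frac{\zeta-a}{2\zeta+\gamma}}\,\delta^{-2}\log\frac3\delta.
\]
The same bound holds for plain Nystr\"om subsampling with $\lfloor1/\lambda\rfloor$ points.
\end{corollary}

\begin{rem}
1) This sketch has at most $n^{\gamma/(2\zeta+\gamma)}$ rows and $n^{1/(2\zeta+\gamma)}$ nonzero entries. For $a<\zeta$, Theorem~\ref{thm:lower} shows that both numbers are optimal up to constants. In kernel regression it uses at most $n/\lambda$ kernel evaluations, against $n^2$ for a dense sketch.\\
2) The closest earlier construction is that of \citet{CY21}, who add randomly signed subsamples and obtain guarantees with additional logarithmic factors. Data-dependent schemes, such as leverage score sampling \citep{AM15,RCR15}, are outside the scope of Theorem~\ref{thm:lower} and can use fewer points.
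\end{rem}

\section{Proof}\label{sec:proof}

We first prove Theorem~\ref{thm:proj}. We then derive the upper bounds for sketches from two probabilistic propositions, and finally prove the lower bounds.

\subsection{Deterministic Estimates}

\begin{lemma}\label{lem:pop}
Under Assumption~\ref{as:2} with $\zeta\le1$, for $0<\lambda\le\eta$,
\begin{gather}
\|\LK^{-a}(\Sr\omega_\lambda-f_H)\|_\rho\le R\lambda^{\zeta-a},\qquad
\lambda\|\T_\lambda^{-1/2}\omega_\lambda\|\le R\lambda^\zeta,\qquad
\|\omega_\lambda\|\le R(\kappa+\lambda^{\zeta-1/2}),\label{eq:pop}\\
\A_\lambda(S)\le R\eta^\zeta+\A_\eta(S),\qquad
\A_\lambda(S)\le3R(\lambda\vee\Delta(S))^\zeta.\label{eq:A}
\end{gather}
\end{lemma}

\begin{proof}
By the singular value decomposition of $\Sr$, the three quantities in \eqref{eq:pop} are at most $R$ times the suprema over $u\in(0,\kappa^2]$ of
\[
\frac{\lambda u^{\zeta-a}}{u+\lambda},\qquad\frac{\lambda u^{\zeta+1/2}}{(u+\lambda)^{3/2}},\qquad\frac{u^{\zeta+1/2}}{u+\lambda}.
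\]
This proves \eqref{eq:pop}. Since $\omega_\lambda-\omega_\eta=(\eta-\lambda)\T_\lambda^{-1}\T_\eta^{-1}\Sr^*f_H$, we also have
\[
\|\T_\lambda^{1/2}(\omega_\lambda-\omega_\eta)\|\le R\sup_u\frac{\eta u^\zeta}{u+\eta}\le R\eta^\zeta.
\]
Together with $\T_\lambda\preceq\T_\eta$, this gives the first part of \eqref{eq:A}. For the second, take $\eta=\lambda\vee\Delta(S)$ and note that
\[
\A_\eta(S)\le\|\T_\eta^{1/2}(I-P)\T_\eta^{1/2}\|\,\|\T_\eta^{-1/2}\omega_\eta\|\le(\Delta(S)+\eta)R\eta^{\zeta-1}\le2R\eta^\zeta.\qedhere
\]
\end{proof}

\begin{pro}\label{pro:det}
Under Assumption~\ref{as:2} with $\zeta\le1$, suppose that $\Delta_1^{-1}\T_\lambda\preceq\Txl\preceq\Delta_1\T_\lambda$ and $\|\T_\lambda^{-1/2}(\bar z-\Tx\omega_\lambda)\|\le\Delta_2$. Then, for every $S$,
\[
\|\LK^{-a}(\fz-f_H)\|_\rho\le(2E+1)\lambda^{-a}\Delta_1^{1-a}\big(\Delta_2+R\lambda^\zeta+\A_\lambda(S)\big).
\]
\end{pro}

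\begin{proof}
Put $U=P\Tx P$ and $\|w\|_{\mathbf x}=\|\Txl^{1/2}w\|$. For every $v\in S$,
\[
\wz-v=P\GL(U)P(\bar z-\Tx v)-P\RL(U)Pv.
\]
As $P\Txl P\preceq U_\lambda$, we have $\|\Txl^{1/2}P\phi(U)P\Txl^{1/2}\|\le\|U_\lambda\phi(U)\|$ for any bounded function $\phi$. By \eqref{eq:filter}, the right side is at most $E$ for $\phi=\GL$, and at most $E\lambda$ for $\phi=\RL$. Hence
\begin{align*}
\|\wz-v\|_{\mathbf x}&\le E\|\Txl^{-1/2}(\bar z-\Tx v)\|+E\lambda\|\Txl^{-1/2}v\|\\
&\le E\Delta_1^{1/2}(\Delta_2+R\lambda^\zeta)+2E\|v-\omega_\lambda\|_{\mathbf x},
\end{align*}
where we replaced $v$ by $\omega_\lambda$ in both terms and used \eqref{eq:pop}. The triangle inequality and an infimum over $v$ give
\[
\|\wz-\omega_\lambda\|_{\mathbf x}\le\Delta_1^{1/2}\big(E\Delta_2+ER\lambda^\zeta+(2E+1)\A_\lambda(S)\big).
\]
By operator monotonicity of $u\mapsto u^{1-2a}$,
\[
\|\LK^{-a}\Sr w\|_\rho\le\|\T_\lambda^{1/2-a}w\|\le\Delta_1^{1/2-a}\lambda^{-a}\|w\|_{\mathbf x}.
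\]
Apply this to $w=\wz-\omega_\lambda$ and add the first bound in \eqref{eq:pop}.
\end{proof}

\subsection{Proof for Projected-regularized Algorithms}

We use two standard inequalities for i.i.d.\ sums. Each holds with probability at least $1-\delta$ and with an absolute constant $C$.
\begin{itemize}
\item If $X_i$ are centered self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le K$ and $\E X_i^2\preceq\mathcal V$, then $\|\frac1n\sum X_i\|\le C(K\beta_0/n+\sqrt{\|\mathcal V\|\beta_0/n})$, where $\beta_0=\log\frac{4\tr\mathcal V}{\delta\|\mathcal V\|}$ \citep{Minsker17}.
\item If $\psi_i\in H$ satisfy $\E\|\psi_i\|^l\le\frac12l!K^{l-2}v$ for all $l\ge2$, then $\|\frac1n\sum\psi_i-\E\psi_1\|\le C(K/n+\sqrt{v/n})\log(3/\delta)$ \citep{PS86}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
We estimate $\Delta_1$ and $\Delta_2$, neither of which involves $S$, along the lines of \citet{LRRC20}.

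For $\lambda'\ge\lambda$, apply the first inequality to $X_i=\T_{\lambda'}^{-1/2}(x_i\otimes x_i-\T)\T_{\lambda'}^{-1/2}$. We may take $K=\kappa^2/\lambda'$ and $\mathcal V=K(\T\T_{\lambda'}^{-1}+e\otimes e)$, where $e$ is any unit vector. Then $K\le\|\mathcal V\|\le2K$ and $\beta_0\lesssim\log(3\lambda^{-\gamma}/\delta)$. For a suitable $\lambda'\lesssim\lambda t_\lambda$, the average thus has norm at most $1/2$, and
\[
\tfrac12\T_{\lambda'}\preceq\Tx+\lambda'I\preceq\tfrac32\T_{\lambda'}.
\]
So we can take $\Delta_1=2\lambda'/\lambda\lesssim t_\lambda$.

The mean of $\T_\lambda^{-1/2}(\bar z-\Tx\omega_\lambda)$ is $\lambda\T_\lambda^{-1/2}\omega_\lambda$, whose norm is at most $R\lambda^\zeta$. We apply the second inequality to its two parts. For $y\T_\lambda^{-1/2}x$ we can take $K=\kappa M\lambda^{-1/2}$ and $v=Q^2\N(\lambda)$. By \eqref{eq:pop}, the vector $\la\omega_\lambda,x\ra\T_\lambda^{-1/2}x$ has norm $\lesssim\lambda^{-1/2}+\lambda^{\zeta-1}$. Writing $\Sr\omega_\lambda=f_\rho+(f_H-f_\rho)+(\Sr\omega_\lambda-f_H)$ and using $|f_\rho|\le Q$, we bound its second moment by
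\[
3(Q^2+B^2)\N(\lambda)+3\kappa^2R^2\lambda^{2\zeta-1}.
\]
Since $1/n\le\lambda\le1$, we can take $\Delta_2\lesssim(\lambda^\zeta+(n\lambda^\gamma)^{-1/2})\log(3/\delta)$. A union bound, Proposition~\ref{pro:det} and \eqref{eq:A} complete the proof.
\end{proof}

\subsection{Proof for Sketched-regularized Algorithms}

The next three results are proved in the appendix. The two propositions require only that the $x_i$ are i.i.d.\ with $\|x_i\|\le\kappa$.

\begin{pro}\label{pro:fixed}
There is a constant $C$, depending only on $\alpha$, with the following property. Let $\G$ be $(r,s,\alpha)$-spread, and let $\eta\in(0,1]$ satisfy
\[
r\ge C\big(\N(\eta)+\log(3\kappa^2/\eta)\big),\qquad s\eta\ge C\kappa^2.
\]
Then for each fixed $\omega\in H$, with probability at least $1-\delta$,
\[
\inf_{v\in S}\|\T_\eta^{1/2}(\omega-v)\|\le C\delta^{-2}\eta\,\|\T_\eta^{-1/2}\omega\|.
\]
\end{pro}

\begin{pro}\label{pro:op}
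There is an absolute constant $C$ with the following property. Let $\G$ be uniformly $(r,s,\alpha)$-spread, let $L=\log(3n/\delta)$, and let $\eta>0$ satisfy $r\ge C(\N(\eta)+L)$ and $s\eta\ge C\kappa^2L^4$. Then $\Delta(S)\le C\eta/\alpha$ with probability at least $1-\delta$.
\end{pro}

\begin{lemma}\label{lem:JL}
There are absolute constants $C,c>0$ with the following property. If \eqref{eq:JL} holds and $m'\ge C\log(3n/\delta)$, then with probability at least $1-\delta$, $\G$ is uniformly $(r,n/6,1/6)$-spread for some $r\ge c\,(n\wedge(m'/\log(3/\delta)))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
For part 1, put $\eta=\lambda+K(r^{-1/\gamma}+s^{-1})$, with $K$ a large constant. If $\eta>1$, the claim follows from \eqref{eq:A} and $\Delta(S)\le\kappa^2$. Otherwise,
\[
\N(\eta)+\log(3\kappa^2/\eta)\lesssim\eta^{-\gamma}\le K^{-\gamma}r,\qquad s\eta\ge K.
\]
So Proposition~\ref{pro:fixed} applies to $\omega=\omega_\eta$. By \eqref{eq:pop} it gives $\A_\eta(S)\lesssim\delta^{-2}\eta^\zeta$, and \eqref{eq:A} gives the claim.

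For part 2, apply Proposition~\ref{pro:op} with $\eta=K(r^{-1/\gamma}+L^4/s)$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rates} and~\ref{cor:group}]
The choice of $\lambda$ gives $(n\lambda^\gamma)^{-1/2}\le\lambda^\zeta$. We have $t_\lambda\lesssim\log(3/\delta)$ if $2\zeta+\gamma>1$, and $t_\lambda\lesssim\log(3n/\delta)$ otherwise. Part 1 of Corollary~\ref{cor:rates} now follows from Theorems~\ref{thm:proj} and~\ref{thm:sketch}.

In part 2, Theorem~\ref{thm:sketch} gives $\Delta(S)\lesssim\eta_*$. For $\zeta\le1$ we use Theorem~\ref{thm:proj}. For $\zeta>1$ we have $\eta_*\le\lambda^\zeta$ and $\eta_*^{1-a}\lambda^a=\lambda^\zeta$, so each term in the parentheses of \eqref{eq:LC} is $\lesssim\lambda^\zeta$.

Corollary~\ref{cor:group} is part 1 with $r\ge\lambda^{-\gamma}/2$, $s\ge1/(4\lambda)$ and $\alpha=1$.
\end{proof}

\subsection{Proof of the Lower Bounds and the Characterization}

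\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\G\G^\top=I_m$. It is enough to construct distributions with $y=f_H(x)$ for which $\|x\|$, $|y|$, $\|g_0\|_\rho$ and $\sup_\lambda\lambda^\gamma\N(\lambda)$ are bounded by absolute constants. Indeed, multiplying $x$ and then $y$ by small constants puts such a distribution in $\mathcal P$, and changes the error by a constant factor.

\emph{A common construction.} Put $\eta=m^{-1/\gamma}$, and let $x=(x',x'')\in\R^k\times\R^d$ have independent blocks. The coordinates of $x''$ are independent random signs times $\sqrt\eta$, and $d$ is a large absolute multiple of $m$. The block $x'$ is specified below. It will satisfy
\[
\|x'\|\le1,\qquad\E[x'\otimes x']=\sigma I_k,\qquad k\sigma^\gamma\le1.
\]
Then $\T=\sigma I_k\oplus\eta I_d$, $\|x\|^2\le1+d/m$ and $\N(\lambda)\le(1+d/m)\lambda^{-\gamma}$. We set $y=\la\omega_*,x\ra$, where $\omega_*$ has entries $\sigma^{\zeta-1/2}k^{-1/2}$ in the first block and zero in the second. The source condition holds with $\|g_0\|_\rho=1$.

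Let $\mathbf X''\in\R^{n\times d}$ have rows $x_i''$. The columns of $\eta^{-1/2}\G\mathbf X''$ are independent, isotropic and subgaussian, with an absolute constant. Since $d/m$ is large, Theorem 5.39 of \citet{V12} shows that, with probability at least $0.9$,
\[
\|(\G\mathbf X'')^\top c\|^2\ge\eta m\|c\|^2\qquad\text{for all }c\in\R^m.
\]
For a nonempty set $J\subseteq\{1,\dots,k\}$, let $w_J\in\R^k$ be its indicator vector scaled to unit length. Put $\varphi_J=(\sigma^{-1/2}\la w_J,x_i'\ra)_{i\le n}$. Every $v\in S$ has the form $\sum_i(\G^\top c)_ix_i$. We keep only the components of $v-\omega_*$ along $w_J$ and in the second block. On the event above, for all $J$ and $v$,
\begin{align}
\|\LK^{-a}(\Sr v-f_H)\|_\rho^2
&\ge\Big(\sigma^{\zeta-a}\sqrt{|J|/k}-\sigma^{1-a}\la\G\varphi_J,c\ra\Big)^2+\eta^{2-2a}m\|c\|^2\nonumber\\
&\ge\frac{(|J|/k)\,\sigma^{2(\zeta-a)}}{1+(\sigma/\eta)^{2-2a}\|\G\varphi_J\|^2/m}.\label{eq:low}
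\end{align}
The second line is the minimum of the first over $c$. We now make three choices of $x'$.

\emph{A random sign.} Take $k=1$ and $x'=\pm\sqrt\sigma$ with equal probabilities. Then $|y|\le1$, and $\|\G\varphi_J\|^2\le10m$ with probability at least $0.9$. With $\sigma=\eta$ if $\zeta\le1$, and $\sigma=1$ otherwise, \eqref{eq:low} gives the first term of the theorem.

\emph{A constant.} Suppose that $\alpha(\G)=\alpha_2$. Take $k=1$, $x'=\sqrt\sigma$ and $\sigma=1\wedge(\eta\alpha_2^{-1/2})$. Then $|y|\le1$ and $\varphi_J=\one$. The denominator in \eqref{eq:low} is at most $2$, which gives the third term in this case.

\emph{Rare atoms.} Let $K\subseteq\{1,\dots,n\}$ and $\sigma\le1$ satisfy $|K|\sigma\le1/20$, and put $k=\lfloor\sigma^{-\gamma}\rfloor$. Let $x'$ take each of the values $\pm e_1,\dots,\pm e_k$ with probability $\sigma/2$, and be zero otherwise. Then $|y|\le\sqrt2\,\sigma^{(2\zeta+\gamma-1)/2}\le\sqrt2$. Let
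\[
J=\{j:\ x_i'\ne\pm e_j\text{ for all }i\in K\}.
\]
Since $\E(k-|J|)\le k/20$, we have $|J|\ge k/2$ with probability at least $0.9$. The vector $\varphi_J$ vanishes on $K$. Given $(x_i')_{i\in K}$, its other entries are independent and centered, with unit variance. So, outside a further event of probability $0.1$,
\[
\|\G\varphi_J\|^2\le10\sum_{i\notin K}h_i.
\]
For the second term of the theorem, let $K$ index the nonzero columns and take $\sigma=1/(20n_0)$. For the third term when $\alpha(\G)=\alpha_1$, let $K=\{i:h_i>m\eta\}$. Then $|K|\eta\le\alpha_1$ and $\sum_{i\notin K}h_i\le\alpha_1m$. The choice $\sigma=\frac1{20}(1\wedge(\eta\alpha_1^{-1/2}))$ is admissible, and the denominator in \eqref{eq:low} is at most $11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Write $m=m_n$ and $\eta=m^{-1/\gamma}\asymp\lambda$. Suppose that $\alpha(\G_n)\ge\alpha_0>0$, so that $\sum_i\min(h_i,m\eta)\ge\alpha_0m$. Since $\sum_ih_i=m$, at most $\alpha_0/(2\eta)$ indices have $h_i>2m\eta/\alpha_0$. They contribute at most $\alpha_0m/2$ to the first sum. The remaining $h_i$ therefore add up to at least $\alpha_0m/2$. Thus $\G_n$ is $(m,\alpha_0/(2\eta),\alpha_0/2)$-spread. Part 1 of Corollary~\ref{cor:rates}, whose constant is uniform over $\mathcal P$, gives \eqref{eq:opt}.

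Conversely, suppose that $\alpha(\G_n)\to0$ along a subsequence. Then the third term in Theorem~\ref{thm:lower}, divided by $\lambda^{\zeta-a}$, tends to infinity along it. So \eqref{eq:opt} fails for every estimator in $\Sr S$.
\end{proof}

\section{Conclusion}

For $\zeta\le1$, the effect of a projection on a spectral algorithm is controlled by the approximation of a single vector. For i.i.d.\ inputs and $2\zeta+\gamma>1$, this leads to an exact description of the sketches of minimal dimension that retain the optimal rate. These include very sparse deterministic matrices.

Some questions remain open. For $\zeta>1$ our sketch dimension is optimal, but we do not claim that the condition on $s$ is necessary. The logarithm-free bounds depend polynomially on $1/\delta$, while our bounds with logarithmic dependence on $1/\delta$ cost a factor $\log^4(3n/\delta)$ in $s$. It would be useful to have both properties at once.

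\appendix
\section{Proofs for Section~\ref{sec:proof}}

Let $\F$ and $g_i$ be as in Definition~\ref{def:spread}, and put
\[
\mu=\E x,\qquad\xi_i=x_i-\mu,\qquad\Sigma=\E[\xi_1\otimes\xi_1]=\T-\mu\otimes\mu,\qquad N=\N(\eta),\qquad\theta=r\eta.
\]
Then $\|\xi_i\|\le2\kappa$. Define $Z_*=\sum_{i=1}^ng_i\otimes x_i:H\to\R^m$. The range of its adjoint is contained in $S$.

Let $H_1$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $\eta$. Let $k=\dim H_1$, and let $\vartheta$ be the sum of the other eigenvalues. Since $\Sigma\preceq\T$ and $\min(1,u/\eta)\le2u/(u+\eta)$,
\begin{equation}\label{eq:headtail}
k+\vartheta/\eta\le2N.
\end{equation}

\subsection{Proof of Proposition~\ref{pro:fixed}}

For an operator $Z$ from $H$ to a Euclidean space, let $\nu(Z)=\tr[ZZ^*(ZZ^*+\theta)^{-1}]$. By interlacing of singular values, a perturbation of rank $j$ changes $\nu$ by at most $j$.

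\begin{lemma}\label{lem:nu}
For every $K\subseteq\{1,\dots,n\}$, we have $\E\exp\nu\big(\sum_{i\in K}g_i\otimes\xi_i\big)\le e^{2N}$.
\end{lemma}

\begin{proof}
Let $\chi_i$ be the component of $\xi_i$ orthogonal to $H_1$. Let $\mathbf A$ and $\mathbf K$ be the Gram matrices of $(g_i)_{i\in K}$ and $(\chi_i)_{i\in K}$. Since $u/(1+u)\le\log(1+u)$,
\[
\nu\Big(\sum_{i\in K}g_i\otimes\xi_i\Big)\le k+\log\det(I+\mathbf A\mathbf K/\theta).
\]
Expanding in principal minors and using the Cauchy--Binet formula gives
\[
\det(I+\mathbf A\mathbf K/\theta)=\sum_{|J|=|J'|}\theta^{-|J|}\det\mathbf A_{J,J'}\det\mathbf K_{J',J}.
\]
If $i\in J\setminus J'$, then $\det\mathbf K_{J',J}$ is linear in $\chi_i$ and has mean zero. For $J=J'$ we apply Hadamard's inequality to both factors. The expected determinant is therefore at most $\prod_i(1+\|g_i\|^2\vartheta/\theta)\le e^{\vartheta/\eta}$. Now use \eqref{eq:headtail}.
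\end{proof}

We temporarily add a row that controls the direction of the mean. Let $\varsigma\in(0,1]$, to be chosen at the end. None of the constants below depends on it. Enlarge $\R^m$ by an orthogonal unit vector $e_0$, and set
\[
Z=Z_*+\sqrt{\varsigma r}\,e_0\otimes\mu.
\]
With $\I=\{i:\|g_i\|^2\le r/s\}$, we can write
\[
Z=Z_0+\sum_{i\in\I}g_i\otimes\xi_i,\qquad
Z_0=(\F\one+\sqrt{\varsigma r}\,e_0)\otimes\mu+\sum_{i\notin\I}g_i\otimes\xi_i.
\]
Let $\Pi$ be the spectral projection of $Z_0Z_0^*$ for the interval $[0,\theta]$. It is independent of $(\xi_i)_{i\in\I}$, and
\[
\|\Pi Z_0\|\le\sqrt\theta,\qquad\operatorname{rank}(I-\Pi)\le2\nu(Z_0).
\]
Put $\nu_*=2\nu(Z_0)+\nu(Z)$ and $Y=\kappa^2\theta^{-1}(\nu_*-\alpha r/2)_+$. Lemma~\ref{lem:nu} and H\"older's inequality give $\E e^{\nu_*/3}\le e^{2N+1}$. Since $u^2\le18e^{u/3}$ for $u\ge0$, the assumption on $r$ gives
\begin{equation}\label{eq:Y}
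\E Y^2\le18(\kappa^2/\eta)^2e^{2N+1-\alpha r/6}\le1.
\end{equation}
Define
\[
\Q=(Z^*Z+\theta)^{-1},\qquad\J=I-Z\Q Z^*=\theta(ZZ^*+\theta)^{-1},\qquad\ell=\tr(\Sigma\Q),\qquad\Gamma=1+\ell+Y.
\]
For a fixed $\omega\in H$, define
\[
u=\Q\omega,\qquad w=Zu,\qquad\Phi=\la\omega,u\ra=\|w\|^2+\theta\|u\|^2,\qquad\Psi=\la u,\Sigma u\ra.
\]
All these quantities are bounded. The next lemma shows that the sketched norm $\Phi$ controls the population variance $\Psi$, although $u$ depends on the sample.

\begin{lemma}\label{lem:key}
Under the assumptions of Proposition~\ref{pro:fixed}, $r\,\E\Psi\le C_0\E[\Gamma\Phi]$ for every $\omega\in H$, where $C_0$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
In this proof $C$ denotes absolute constants. Let $\epsilon$ be a small absolute multiple of $\alpha$. We may assume that $s\eta\ge4\kappa^2/\epsilon^2$, so that $\|g_i\|\|\xi_i\|\le\epsilon\sqrt\theta$ for $i\in\I$. For these $i$, put
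\[
p_i=\la g_i,w\ra,\qquad\tilde p_i=\la\Pi g_i,w\ra,\qquad b_i=\la\xi_i,u\ra,\qquad d_i=\la\Pi g_i,\J g_i\ra.
\]
We will show that
\begin{equation}\label{eq:one}
\E[d_i\Psi]\le\E[\tilde p_ib_i]+C\epsilon^{-1}\E[\ell(p_i^2+\tilde p_i^2)]+C\epsilon\|g_i\|^2\E\Psi.
\end{equation}

\emph{Step 1: removing one summand.} Fix $i\in\I$, drop this index, and write $h=\|g\|^2$. A prime marks a quantity computed from $Z'=Z-g\otimes\xi$ in place of $Z$; for example, $b'=\la\xi,u'\ra$. The pair $(Z',\Pi)$ is independent of $\xi$.

Since $\|Z-Z'\|\le\epsilon\sqrt\theta$, the operators $\Q$ and $\Q'$ are within a factor $(1+\epsilon)^2$ of each other in the semidefinite order. The same holds for $\J$ and $\J'$. With $q=\la\xi,\Q'\xi\ra$, we therefore have
\begin{equation}\label{eq:small}
\ell'\le2\ell,\qquad|d-d'|\le3\epsilon h,\qquad|d|,|d'|\le h,\qquad hq\le\epsilon^2,\qquad h\ell'\le\epsilon^2.
\end{equation}
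The last bound follows from the previous one by averaging over $\xi$.

The equations $w=Z'u+bg$ and $Z'^*w+p\xi+\theta u=\omega$ give
\begin{equation}\label{eq:loo}
u-u'=-\Q'(p\xi+bZ'^*g),\qquad w-w'=-pZ'\Q'\xi+b\J'g.
\end{equation}
Let
\[
V=\sqrt q\,|p|+\sqrt h\,|b|,\qquad V_1=\sqrt q\,(|p'|+|\tilde p'|),\qquad V_2=\sqrt h\,|b'|.
\]
From \eqref{eq:loo}, $\|Z'\Q'^{1/2}\|\le1$ and $\|\Sigma^{1/2}\Q'^{1/2}\|^2\le\ell'$, we obtain
\begin{equation}\label{eq:diff}
|b-b'|\le\sqrt q\,V,\qquad|p-p'|,\ |\tilde p-\tilde p'|\le\sqrt h\,V,\qquad\big|\sqrt{h\Psi}-\sqrt{h\Psi'}\big|\le\epsilon V.
\end{equation}
In particular $V\le V_1+V_2+2\epsilon V$, so $V\le2(V_1+V_2)$.

\emph{Step 2: the leading term.} The second identity in \eqref{eq:loo} gives
\[
\tilde pb-\tilde p'b'-d'b'^2=\tilde p'(b-b')-pb\,\la\Pi g,Z'\Q'\xi\ra+d'(b^2-b'^2).
\]
By \eqref{eq:small} and \eqref{eq:diff}, the absolute value of the right side is at most
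\[
V_1V+(V_1+\epsilon V)V+\epsilon V(V+V_2)\le C(\epsilon^{-1}V_1^2+\epsilon V_2^2).
\]
Averaging over $\xi$ gives $\E[\tilde p'b']=0$, $\E[d'b'^2]=\E[d'\Psi']$ and $\E V_2^2=h\E\Psi'$. Moreover,
\[
|d\Psi-d'\Psi'|\le h|\Psi-\Psi'|+3\epsilon h\Psi'\le2\epsilon V^2+4\epsilon h\Psi'.
\]
Combining these facts,
\begin{equation}\label{eq:lead}
\E[d\Psi]\le\E[\tilde pb]+C\epsilon^{-1}\E V_1^2+C\epsilon\E V_2^2.
\end{equation}

\emph{Step 3: the remainder.} Averaging $q$ over $\xi$, and then using \eqref{eq:small} and \eqref{eq:diff}, we get
\begin{align*}
\E V_1^2&=\E[\ell'(|p'|+|\tilde p'|)^2]\le8\E[\ell(p^2+\tilde p^2)]+8\epsilon^2\E V^2,\\
\E V_2^2&=h\E\Psi'\le2h\E\Psi+2\epsilon^2\E V^2.
\end{align*}
Since $V^2\le8(V_1^2+V_2^2)$ and $\epsilon$ is small, it follows that $\E V^2\le C\E[\ell(p^2+\tilde p^2)]+Ch\E\Psi$. Inserting these three bounds into \eqref{eq:lead} proves \eqref{eq:one}.

\emph{Step 4: summation over $\I$.} Let $\mathbf B=\sum_{i\in\I}g_ig_i^\top\preceq I$. Both $\sum p_i^2$ and $\sum\tilde p_i^2$ are at most $\|w\|^2\le\Phi$. Also
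\[
\sum_{i\in\I}\tilde p_ib_i=\la\Pi w,w-Z_0u\ra\le\|w\|^2+\sqrt\theta\|w\|\|u\|\le2\Phi,
\]
and
\[
\sum_{i\in\I}d_i=\tr\mathbf B-\tr[(I-\Pi)\mathbf B]-\tr[\Pi(I-\J)\mathbf B]\ge\alpha r-\nu_*.
\]
Thus
\[
\E[(\alpha r-\nu_*)\Psi]\le\E[(2+C\epsilon^{-1}\ell)\Phi]+C\epsilon r\E\Psi.
\]
As $\Psi\le\kappa^2\Phi/\theta$, we have $(\alpha r-\nu_*)\Psi\ge\frac12\alpha r\Psi-Y\Phi$. Choosing $\epsilon$ with $C\epsilon\le\alpha/4$ proves the lemma.
\end{proof}

We now complete the proof of the proposition. From here on, constants may depend on $\alpha$.

\emph{Bounding $\Gamma$.} Apply Lemma~\ref{lem:key} to $\omega=\Sigma^{1/2}\phi_j$, where $(\phi_j)$ is an orthonormal eigenbasis of $\Sigma$, and sum over $j$. This gives
\[
r\,\E\|\Sigma^{1/2}\Q\Sigma^{1/2}\|_{HS}^2\le C_0\E[\Gamma\ell].
\]
Splitting the trace between $H_1$ and its complement gives $\ell\le\sqrt k\,\|\Sigma^{1/2}\Q\Sigma^{1/2}\|_{HS}+\vartheta/\theta$. By \eqref{eq:headtail}, and since $r/N$ is large,
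\[
\E\ell^2\le\frac{4C_0N}r\E\Gamma^2+2\le\frac16\E\Gamma^2+2.
\]
With \eqref{eq:Y}, this yields $\E\Gamma^2\le3(2+\E\ell^2)\le12+\frac12\E\Gamma^2$. Hence $\E\Gamma^2\le24$.

\emph{Bounding $u$.} By homogeneity, assume that $\|\T_\eta^{-1/2}\omega\|\le1$. Let $\Upsilon=\Psi+\Phi/r$, so that $\|\Sigma_\eta^{1/2}u\|^2\le\Upsilon$. The added row gives $\varsigma r\la\mu,u\ra^2\le\Phi$, and so
\[
\Phi^2\le\|\T_\eta^{1/2}u\|^2=\|\Sigma_\eta^{1/2}u\|^2+\la\mu,u\ra^2\le2\Upsilon/\varsigma.
\]
By Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality, $r\E\Upsilon\le C(\E\Phi^2)^{1/2}\le C(\E\Upsilon/\varsigma)^{1/2}$. Thus $\E\Upsilon\le C/(\varsigma r^2)$.

We bound $\la\mu,u\ra$ a second time, now without the added row. Let $e=\F\one/\|\F\one\|$ and $\bar\xi=\sum_i\la e,g_i\ra\xi_i$. Then
\[
\la e,w\ra=\|\F\one\|\la\mu,u\ra+\la\bar\xi,u\ra.
\]
The variable $X=r^{-1/2}\|\Sigma_\eta^{-1/2}\bar\xi\|$ satisfies $\E X^2\le N/r\le1$, and the last identity gives $\sqrt\alpha\,|\la\mu,u\ra|\le(1+X)\sqrt\Upsilon$. Hence $\E\|\T_\eta^{1/2}u\|\le C(\E\Upsilon)^{1/2}$.

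Since $\mu\otimes\mu\preceq\T$, we have $\|\T_\eta^{-1/2}\mu\|\le1$, so the same argument applies to $\mu$ in place of $\omega$. Therefore, for some $C_1\ge1$,
\begin{equation}\label{eq:both}
\E\big[\|\T_\eta^{1/2}\Q\omega\|+\|\T_\eta^{1/2}\Q\mu\|\big]\le\frac{C_1}{r\sqrt\varsigma}.
\end{equation}

\emph{Removing the added row.} Choose $\varsigma=(\delta/(2C_1))^2$. By Markov's inequality, with probability at least $1-\delta$, the sum inside the expectation in \eqref{eq:both} is at most $1/(2\varsigma r)$. On this event, $\varsigma r|\la\mu,\Q\omega\ra|$ and $\varsigma r\la\mu,\Q\mu\ra$ are both at most $1/2$. Put
\[
t=\frac{\varsigma r\la\mu,\Q\omega\ra}{1-\varsigma r\la\mu,\Q\mu\ra}\in[-1,1],\qquad\bar u=\Q(\omega+t\mu).
\]
Then $\varsigma r\la\mu,\bar u\ra=t$. As $Z^*Z=Z_*^*Z_*+\varsigma r\,\mu\otimes\mu$, it follows that $(Z_*^*Z_*+\theta)\bar u=\omega$. The vector $v=Z_*^*Z_*\bar u$ lies in $S$, and
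\[
\|\T_\eta^{1/2}(\omega-v)\|=\theta\|\T_\eta^{1/2}\bar u\|\le\frac\eta{2\varsigma}=2C_1^2\delta^{-2}\eta.
\]
This proves Proposition~\ref{pro:fixed}.\qed

\subsection{Proof of Proposition~\ref{pro:op}}

We use three known results. In this subsection $C$ denotes absolute constants.

\emph{(i) Spectrum universality} \citep[Section 2.2]{BvH24}. Let $X=X_0+\sum_iX_i$ be a self-adjoint $d\times d$ matrix, where $X_0$ is deterministic and the $X_i$ are independent, centered and self-adjoint, with $\|X_i\|\le K$. Let $X^{\rm g}$ be a Gaussian matrix whose entries have the same means and covariances. Put
\[
\sigma^2=\|\E(X-X_0)^2\|,\qquad\sigma_*^2=\sup_{\|v\|=\|w\|=1}\E|\la v,(X-X_0)w\ra|^2.
\]
With probability at least $1-de^{-t}$, the Hausdorff distance between the spectra of $X$ and $X^{\rm g}$ is at most $C(\sigma_*t^{1/2}+K^{1/3}\sigma^{2/3}t^{2/3}+Kt)$.

\emph{(ii) Gaussian deviations.} Let $\mathbf N$ have independent standard Gaussian entries, and let $\|\mathbf A\|\le1$ and $0\preceq\Lambda\preceq I$. With probability at least $1-2e^{-t}$,
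\[
\sup_{\|v\|=1}\big|\,\|\mathbf A\mathbf N\Lambda^{1/2}v\|-\|\mathbf A\|_{HS}\|\Lambda^{1/2}v\|\,\big|\le C(1+\sqrt{\tr\Lambda}+\sqrt t).
\]
This is the two-sided Chevet inequality combined with Gaussian concentration \citep[Chapters 5 and 11]{V18}.

\emph{(iii) The matrix Chernoff bound} \citep{Tropp15}. For independent positive semidefinite $m\times m$ matrices with $\|X_i\|\le K$, we have $\|\sum X_i\|\le C(\|\sum\E X_i\|+K\log(m/\delta))$ with probability at least $1-\delta$.

\medskip
Uniform spreading implies $s\le n$, and hence $\kappa^2/\eta\le n$. Let $H_2$ and $H_3$ be the spectral subspaces of $\Sigma$ for the intervals $(\delta\eta/n,\eta]$ and $[0,\delta\eta/n]$. Then $\dim(H_1\oplus H_2)\le n^2/\delta$. Put $W=\sum_ig_i\otimes\xi_i$, and let $\Pi$ now be the projection in $\R^m$ onto the orthogonal complement of $\F\one$.

\emph{The finite-dimensional part.} Consider
\[
Y_1=r^{-1/2}\,\Pi W\Sigma^{-1/2}\big|_{H_1},\qquad Y_2=r^{-1/2}\,W\Sigma_\eta^{-1/2}\big|_{H_1\oplus H_2},
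\]
omitting either one if its domain is trivial. Each has the form $r^{-1/2}\sum_ia_i\otimes\psi_i$, where the $a_i$ are the columns of $\mathbf A=\Pi\F$ or $\mathbf A=\F$. The $\psi_i$ are i.i.d.\ and centered, with norm at most $2\kappa/\sqrt\eta$. Their covariance satisfies $\Lambda\preceq I$ and $\tr\Lambda\le2N$, and $\Lambda=I$ for $Y_1$. The corresponding Gaussian matrices are $r^{-1/2}\mathbf A\mathbf N\Lambda^{1/2}$, and $r-1\le\|\mathbf A\|_{HS}^2\le r$. By (ii) and the assumption on $r$, with probability at least $1-\delta/4$,
\[
s_{\min}(Y_1^{\rm g})\ge1/2,\qquad\|Y_2^{\rm g}\|\le2.
\]
Here $s_{\min}$ is the smallest of the $k\le m$ singular values.

Apply (i), with $t=3L$, to
\[
X^{(1)}=\begin{pmatrix}I&Y_1\\Y_1^*&0\end{pmatrix},\qquad X^{(2)}=\begin{pmatrix}0&Y_2\\Y_2^*&0\end{pmatrix}.
\]
Both have dimension at most $2n^2/\delta$, and satisfy $\sigma\le1$, $\sigma_*\le r^{-1/2}$ and $K\le2\kappa/\sqrt{s\eta}$. By the assumptions on $r$ and $s$, both Hausdorff distances are at most $1/20$ with probability at least $1-\delta/4$. In particular, $\|Y_2\|\le3$.

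The eigenvalues of $X^{(1)}$ other than $1$ are of the form $(1\pm\sqrt{1+4s_j^2})/2$, where the $s_j$ are the singular values of $Y_1$. The spectrum of its Gaussian counterpart is therefore at distance at least $(\sqrt2-1)/2>1/5$ from zero. Since $(\sqrt{1+4u^2}-1)/2\le u^2$, we get $s_{\min}(Y_1)^2\ge3/20$.

\emph{The remaining part.} Let $\chi_i$ be the component of $\xi_i$ in $H_3$, and let $W_3=\sum_ig_i\otimes\chi_i$. Then
\[
W_3W_3^*=\sum_i\|\chi_i\|^2g_ig_i^\top+\sum_{i<j}\la\chi_i,\chi_j\ra(g_ig_j^\top+g_jg_i^\top).
\]
By (iii) and \eqref{eq:headtail}, with probability at least $1-\delta/4$, the first sum has norm at most $C(\eta N+\kappa^2rL/s)\le Cr\eta$. The terms of the second sum are uncorrelated, and $\E\la\chi_i,\chi_j\ra^2\le\kappa^2\delta\eta/n\le\delta\eta^2$. Its expected squared Hilbert--Schmidt norm is thus at most $2\delta r^2\eta^2$. So its norm is at most $3r\eta$ with probability at least $1-\delta/4$.

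\emph{Conclusion.} On the intersection of these events, $\|W\Sigma_\eta^{-1/2}\|\le C\sqrt r$ on all of $H$. Let $v$ be a unit vector orthogonal to $S$, and let $v_1$ be its component in $H_1$. Then
\[
0=Z_*v=\la\mu,v\ra\F\one+Wv.
\]
Applying $\Pi$ gives $\Pi Wv_1=-\Pi W(v-v_1)$, and so
\[
\tfrac3{20}r\|\Sigma^{1/2}v_1\|^2\le\|W(v-v_1)\|^2\le Cr\eta.
\]
It follows that $\|\Sigma_\eta^{1/2}v\|^2\le C\eta$, and then that $\alpha r\la\mu,v\ra^2\le\|Wv\|^2\le Cr\eta$. Hence $\la v,\T v\ra\le C\eta/\alpha$. The supremum of the left side over such $v$ is $\Delta(S)$.\qed

\subsection{Proof of Lemma~\ref{lem:JL}}

Put $\mathbf A=\G^\top\G$. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and let $e_0=\one/\sqrt n$. By \eqref{eq:JL} and a union bound, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:norms}
1/2\le\|\G e_i\|^2\le3/2\qquad(0\le i\le n).
\end{equation}
Let $d_{ij}=\la e_i,(\mathbf A-I)e_j\ra$. Polarization gives $\Pb(|d_{ij}|>t)\le4e^{-m't^2}$ for $t\in(0,1)$. Therefore
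\[
\E\exp\big(\tfrac12m'(d_{ij}^2\wedge1)\big)\le5.
\]
By convexity, the same bound holds when $d_{ij}^2\wedge1$ is replaced by an average of such variables. On the event \eqref{eq:norms} we have $|d_{ij}|\le5/2$, so $d_{ij}^2\le7(d_{ij}^2\wedge1)$. Now
\[
\|\mathbf A-I\|_{HS}^2=\sum_{i,j\ge1}d_{ij}^2,\qquad\|(\mathbf A-I)\one\|^2=n\sum_{i\ge1}d_{i0}^2.
\]
By Markov's inequality, with probability at least $1-\delta$, \eqref{eq:norms} holds together with
\[
\|\mathbf A\|_{HS}^2\vee\|\mathbf A\one\|^2\le nK/4,\qquad K=C\big(1+n\log(3/\delta)/m'\big).
\]
Let $\F=K^{-1/2}\,1_{[0,K]}(\G\G^\top)\,\G$. Then $\|\F\|\le1$, and $K\F^\top\F$ is obtained from $\mathbf A$ by discarding the eigenvalues above $K$. The discarded part is at most $\mathbf A^2/K$ in the semidefinite order. It therefore removes at most $n/4$ from each of $\tr\mathbf A$ and $\one^\top\mathbf A\one$, both of which lie in $[n/2,3n/2]$. With $r=\|\F\|_{HS}^2$, we conclude that
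\[
\frac n{4K}\le r\le\frac{3n}{2K},\qquad\|\F\one\|^2\ge\frac n{4K}\ge\frac r6,\qquad\|g_i\|^2\le\frac3{2K}\le\frac{6r}n.
\]
This proves the lemma.\qed

\end{document}
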